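# The Singular Angle of Cascades with Static Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much singular angle several static nonlinearities can contribute together when dynamics are placed between them. Each nonlinearity is scalar or acts channel by channel, and lies in a sector $[a_i,b_i]$ with $a_i>0$. The other blocks are arbitrary causal stable systems whose singular angles sum to at most $A$. We find the largest possible singular angle of such a cascade as an explicit function of $A$ and $\kappa=\prod b_i/a_i$. It follows that the negative feedback loop, if well-posed along the usual gain homotopy, is stable whenever $A<4\arctan\kappa^{-1/4}$, regardless of the number and order of the blocks. The threshold is sharp, and is attained by an oscillating loop of linear filters and odd increasing nonlinearities. Necessary and sufficient robust stability conditions are also obtained for a plant and a controller separated by two nonlinearities, and for rings with an even number of identical stages.

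## 1. Introduction

Multiplying a signal by a positive time-varying gain never changes its sign, yet it does rotate the signal in $\mathcal L_2$. If the gain varies by a factor of at most $\kappa$, the Kantorovich inequality [6, Ch. 3] gives the largest rotation as

$$
\vartheta(\kappa):=\arcsin\frac{\kappa-1}{\kappa+1}=2\arctan\sqrt\kappa-\frac\pi2. \tag{1}
$$

Several such gains in a row form one positive gain, and so they rotate by less than $\pi/2$ in total. Once dynamics are inserted between the gains, they can no longer be merged.

Chen, Zhao and Khong [4] defined the singular angle of a nonlinear system as the largest angle between its inputs and outputs. Using the triangle inequality for angles [7], they proved that a cyclic loop is stable if the angles of its blocks sum to less than $\pi$. A static nonlinearity in the sector $[a,b]$ enters this sum with the angle $\vartheta(b/a)$. Six logarithmic quantizers of density $1/3$ thus use up the entire budget and leave nothing for the dynamics. Can static nonlinearities really do this? What is their true joint contribution?

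Related results for cascades also add angles block by block. These include the input-output proof of the secant condition [12], the product rule for scaled relative graphs [2], the cyclic small phase theorem [3], and the recent theory of $\theta$-symmetric scaled relative graphs [13]. For linear time-invariant (LTI) blocks described only by gain and phase bounds, conditions of this kind can even be necessary [13]. The static character of a block is exploited in [1], where a Popov argument absorbs a time-invariant nonlinearity into a preceding first-order lag. That argument needs the neighboring block to have this special form.

The purpose of this paper is to answer the question when the neighboring blocks are known only through their singular angles. The nonlinearities are scalar or channel-wise, with sectors bounded away from zero. We prove the following.

1. A recursion on one planar angle gives the exact worst-case singular angle of a prescribed cascade, provided that its value is at most $\pi/2$ or that some block has an angle bound of at least $\pi/2$ (Theorem 1).
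2. The best bound in terms of the total dynamic angle $A$ and the product $\kappa$ of the sector ratios is an explicit function with three branches (Theorem 2).
3. In a well-posed loop, any number of nonlinearities cost at most as much as two with the same product of ratios (Theorem 3). The resulting condition is never more conservative than the sum of the bounds in [4]. It is strictly less conservative as soon as three ratios exceed one.
4. For the four-block configuration simulated in [4], and for even rings of identical stages, robust stability has an exact closed-form test (Theorems 4 and 5).

Some of our tools are borrowed. Lemma 2 is a discrete Sturm comparison argument in the manner of Prüfer and Picone. Treating several nonlinearities through one quadratic form that is pointwise in time is the idea behind full-block circle multipliers [5]. The first two branches of Theorem 2 have the form of the Kantorovich inequality and of the generalized Wielandt inequality [8], each of which concerns a single linear map. A constant of the form $4\arctan(\cdot)$ also occurs in the weighted Wirtinger inequality of Piccinini and Spagnolo [10, 11].

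The paper is organized as follows. Section 2 fixes the setting, and Section 3 develops the planar model. Sections 4 and 5 treat cascades and loops, respectively. Section 6 discusses the hypotheses, Section 7 gives numerical examples, and Section 8 concludes.

## 2. Notation and Preliminaries

Fix $n\ge1$. Let $\mathcal L_2$ be the space of square-integrable $\mathbb R^n$-valued signals on $[0,\infty)$, let $\mathcal L_{2e}$ be its extended space, and let $u_T$ be the truncation of $u$ at time $T$. A system is a causal map on $\mathcal L_{2e}$ that sends $0$ to $0$. It is stable if it has finite $\mathcal L_2$-gain. Following [4], for nonzero signals and a stable system we set

$$
\theta(u,v):=\arccos\frac{\langle u,v\rangle}{\|u\|\|v\|},\qquad
\theta(\boldsymbol P):=\sup_{u\in\mathcal L_2,\ \boldsymbol Pu\ne0}\theta(u,\boldsymbol Pu),
$$

with $\theta(\boldsymbol 0):=0$. The angle between signals satisfies the triangle inequality [6, 7].

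A *specification* $\sigma$ consists of a partition $\{1,\dots,N\}=\mathcal D\cup\mathcal S$, an angle $\alpha_i\in[0,\pi)$ for each $i\in\mathcal D$, and a ratio $\kappa_i\ge1$ for each $i\in\mathcal S$. We write it as an ordered list. The class $\mathcal G(\sigma)$ consists of the cascades $\boldsymbol G=\boldsymbol P_N\cdots\boldsymbol P_1$ with the following blocks.

- For $i\in\mathcal D$, the system $\boldsymbol P_i$ is stable and $\theta(\boldsymbol P_i)\le\alpha_i$.
- For $i\in\mathcal S$, the $l$-th output of $\boldsymbol P_i$ is $h_{il}(t,u_l(t))$. Here $h_{il}$ is Borel, $h_{il}(t,0)=0$, and $a_i\le h_{il}(t,x)/x\le\kappa_ia_i$ for $x\ne0$, with some constant $a_i>0$.

Throughout, we denote

$$
A:=\sum_{i\in\mathcal D}\alpha_i,\qquad \kappa:=\prod_{i\in\mathcal S}\kappa_i,\qquad
\bar\theta(\sigma):=\sup_{\boldsymbol G\in\mathcal G(\sigma)}\theta(\boldsymbol G).
$$

The estimate available from [4] is

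$$
\bar\theta(\sigma)\le A+\sum_{i\in\mathcal S}\vartheta(\kappa_i). \tag{2}
$$

The *loop* of $\boldsymbol G$ is the equation $u+\boldsymbol Gu=e$. We call it *well-posed* if $\boldsymbol I+\tau\boldsymbol G$ has a causal inverse on $\mathcal L_{2e}$ for every $\tau\in[0,1]$, and *stable* if moreover $e\mapsto u$ has finite gain. A specification is *robustly stable* if every well-posed loop with $\boldsymbol G\in\mathcal G(\sigma)$ is stable.

We need the following form of the small angle theorem [4, Sec. 4], whose homotopy argument goes back to [9].

**Lemma 1.** *Let $\boldsymbol G$ be stable with $\theta(\boldsymbol G)\le\psi<\pi$. If its loop is well-posed, then the loop is stable with gain at most $c:=1/\sin\max\{\psi,\pi/2\}$.*

**PROOF.** The angle bound gives $\|u\|\le c\|u+\tau\boldsymbol Gu\|$ for $u\in\mathcal L_2$ and $\tau\ge0$. Suppose that $(\boldsymbol I+\tau\boldsymbol G)^{-1}$ maps $\mathcal L_2$ into itself, as it does for $\tau=0$. By causality, every $u\in\mathcal L_{2e}$ satisfies

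$$
\|u_T\|\le c\|(u+\tau\boldsymbol Gu)_T\|\le c\|(u+\tau'\boldsymbol Gu)_T\|+c|\tau-\tau'|\|\boldsymbol G\|\|u_T\|.
$$

The property therefore passes to every $\tau'\in[0,1]$ with $c|\tau-\tau'|\|\boldsymbol G\|<1$, and it reaches $\tau=1$ in finitely many steps. $\square$

It is convenient to argue with signals. A *$\sigma$-chain* is a sequence of nonzero signals $x_0,\dots,x_N\in\mathcal L_2$ such that

$$
\theta(x_{i-1},x_i)\le\alpha_i\quad(i\in\mathcal D),\qquad x_i=k_ix_{i-1}\quad(i\in\mathcal S).
$$

Here $k_i$ is a measurable function of time and channel with values in some positive interval $[a_i,\kappa_ia_i]$. If $\boldsymbol G\in\mathcal G(\sigma)$ and $\boldsymbol Gu\ne0$, the signals along the cascade form a chain. Chains admit three operations.

- *Rescaling.* Each $x_i$ may be multiplied by its own positive constant.
- *Cutting.* A step in $\mathcal D$ can be traversed continuously along a great circle, after rescaling, and a step in $\mathcal S$ along $k_i^sx_{i-1}$ for $s\in[0,1]$. Cutting at any point yields two chains whose total angles add up to $A$ and whose total ratios multiply to $\kappa$.
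- *Shifting.* Call a chain *closed* if $x_N=-x_0$. Then $x_r,\dots,x_N,-x_1,\dots,-x_r$ is a closed chain for the cyclically shifted specification.

## 3. The Planar Model of a Cascade

This section compares an arbitrary cascade with a product of rotations and diagonal matrices in the plane. The planar model always gives a lower bound on $\bar\theta(\sigma)$, and we identify two cases in which this bound is exact.

### 3.1 The Planar Angle

For $r\ge1$, define an increasing homeomorphism $S_r$ of $\mathbb R$ by

$$
S_r(\phi)=\arctan(r\tan\phi)\ \text{ on }[0,\pi/2),\qquad S_r(\phi+\pi/2)=S_r(\phi)+\pi/2.
$$

Thus $S_r(\phi)$ is the largest argument to which a positive diagonal matrix of condition number at most $r$ can move the direction $\phi$. We have $0\le S_r(\phi)-\phi\le\vartheta(r)$, and $S_r$ maps $\pi/4-\vartheta(r)/2$ to $\pi/4+\vartheta(r)/2$.

An *orbit* of $\sigma$ is a sequence satisfying

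$$
\phi_i=\phi_{i-1}+\alpha_i\quad(i\in\mathcal D),\qquad \phi_i=S_{\kappa_i}(\phi_{i-1})\quad(i\in\mathcal S).
$$

Write $\phi_N=\Phi_\sigma(\phi_0)$, and define the *planar angle*

$$
\Theta(\sigma):=\max_{\phi}\,[\Phi_\sigma(\phi)-\phi].
$$

It is continuous and nondecreasing in each $\alpha_i$ and $\kappa_i$. A cyclic shift of $\sigma$ conjugates $\Phi_\sigma$ by an increasing homeomorphism that commutes with translation by $\pi$. Hence the property $\Theta(\sigma)<\pi$ is invariant under cyclic shifts.

Planar orbits can be realized by time-invariant components, even on a single channel. The proof is given in the Appendix.

**Proposition 1.** *For every $\sigma$, there is $\boldsymbol G\in\mathcal G(\sigma)$ with a well-posed loop and $\theta(\boldsymbol G)\ge\min\{\Theta(\sigma),\pi\}$. Its blocks in $\mathcal D$ are finite linear combinations of delays. Its blocks in $\mathcal S$ are time-invariant, odd, strictly increasing and piecewise linear. If $\Theta(\sigma)\ge\pi$, then $\boldsymbol G$ can be chosen so that its loop sustains a nonzero periodic oscillation and is unstable.*

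### 3.2 Exactness of the Planar Angle

For $\alpha\in(0,\pi)$, define

$$
q_\alpha(\xi,\eta):=\frac{(\xi^2+\eta^2)\cos\alpha-2\xi\eta}{\sin\alpha}.
$$

If $\|x\|=\|y\|$ and $\theta(x,y)\le\alpha$, then

$$
\int q_\alpha(x,y)\le0, \tag{3}
$$

where the integral runs over time and channels. Comparing coefficients also gives

$$
q_\alpha(\xi,\eta)+\xi^2\cot\phi-\eta^2\cot(\phi+\alpha)
=\frac{[\xi\sin(\phi+\alpha)-\eta\sin\phi]^2}{\sin\alpha\,\sin\phi\,\sin(\phi+\alpha)}. \tag{4}
$$

The next lemma concerns the values of a closed chain at one instant. These values must change sign somewhere, and a static block cannot produce the change.

**Lemma 2.** *Suppose that $\Theta(\sigma)<\pi$, that $\mathcal D\ne\emptyset$, and that all $\alpha_i$ are positive. Let $\xi_0,\dots,\xi_N\in\mathbb R$ satisfy $\xi_N=-\xi_0$, and $\xi_i=k_i\xi_{i-1}$ with $k_i\in[\kappa_i^{-1/2},\kappa_i^{1/2}]$ for $i\in\mathcal S$. Then*

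$$
\sum_{i\in\mathcal D}q_{\alpha_i}(\xi_{i-1},\xi_i)\ge0.
$$

**PROOF.** For fixed $k_i$, the values $\xi_i$ with $i\in\mathcal D$ are free, and every other value is a nonzero multiple of one of them. By continuity, we may assume that no value is zero. A sign change then occurs at a step in $\mathcal D$. After a cyclic shift, we have $N\in\mathcal D$ and $\xi_{N-1}\xi_N<0$.

Choose $\phi_0\in(0,\alpha_N)$ with $|\xi_{N-1}|\sin\phi_0=|\xi_N|\sin(\alpha_N-\phi_0)$. Identity (4) with $\phi=\phi_0-\alpha_N$ gives

$$
q_{\alpha_N}(\xi_{N-1},\xi_N)=\xi_0^2\cot\phi_0-\xi_{N-1}^2\cot(\phi_0-\alpha_N). \tag{5}
$$

Since $\Theta(\sigma)<\pi$, the orbit starting at $\phi_0$ satisfies

$$
0<\phi_0\le\dots\le\phi_{N-1}<\pi+\phi_0-\alpha_N<\pi. \tag{6}
$$

Put $V_i:=\xi_i^2\cot\phi_i$ for $i<N$. For $i\in\mathcal D$, identity (4) yields $V_i-V_{i-1}\le q_{\alpha_i}(\xi_{i-1},\xi_i)$. For $i\in\mathcal S$, the map $S_{\kappa_i}$ divides a positive cotangent by $\kappa_i$ and multiplies a nonpositive one by $\kappa_i$. Since $\kappa_i^{-1}\le k_i^2\le\kappa_i$, we get $V_i\le V_{i-1}$ in both cases. Summing, and then using (6) and (5), we obtain

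$$
\sum_{i\in\mathcal D,\ i<N}q_{\alpha_i}(\xi_{i-1},\xi_i)\ge V_{N-1}-V_0\ge-q_{\alpha_N}(\xi_{N-1},\xi_N).\qquad\square
$$

**Theorem 1 (Planar reduction).** *Suppose that*

*(i) $\Theta(\sigma)\le\pi/2$, or*

*(ii) $\alpha_i\ge\pi/2$ for some $i\in\mathcal D$.*

*Then every $\sigma$-chain satisfies $\theta(x_0,x_N)\le\Theta(\sigma)$, and $\bar\theta(\sigma)=\min\{\Theta(\sigma),\pi\}$.*

**PROOF.** By Proposition 1, it suffices to prove the inequality for chains.

Case (i). Regard steps with $\alpha_i=0$ as static steps of ratio one. Rescale $x_1,\dots,x_N$ successively so that $\|x_i\|=\|x_{i-1}\|$ for $i\in\mathcal D$, and $k_i\in[\kappa_i^{-1/2},\kappa_i^{1/2}]$ for $i\in\mathcal S$.

Take $\beta\in(\Theta(\sigma),\pi)$, and append the angle $\pi-\beta$ to $\sigma$. The extended specification has planar angle less than $\pi$. Apply Lemma 2 to the values of $x_0,\dots,x_N,-x_0$ at each time and channel, and integrate. By (3), we find $\int q_{\pi-\beta}(x_N,-x_0)\ge0$, that is,

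$$
2\langle x_0,x_N\rangle\ge(\|x_0\|^2+\|x_N\|^2)\cos\beta.
$$

Let $\beta\downarrow\Theta(\sigma)$. Since $\cos\Theta(\sigma)\ge0$, it follows that $\langle x_0,x_N\rangle\ge\|x_0\|\|x_N\|\cos\Theta(\sigma)$.

Case (ii). Suppose that $\psi:=\theta(x_0,x_N)>\Theta(\sigma)$. Append $-x_0$ by a step of angle $\pi-\psi$. This gives a closed chain whose specification has planar angle less than $\pi$. Shift it so that the step with $\alpha_i\ge\pi/2$ comes last. The preceding steps form a specification $\rho$ with $\Theta(\rho)<\pi-\alpha_i\le\pi/2$. Case (i) and the triangle inequality give $\pi\le\Theta(\rho)+\alpha_i<\pi$, a contradiction. $\square$

## 4. A Sharp Bound on the Singular Angle of a Cascade

In this section, we eliminate the number and order of the blocks from the bound. We first show that, up to a right angle, separated nonlinearities contribute no more than merged ones.

**Lemma 3.** *Every $\sigma$-chain satisfies $\min\{\theta(x_0,x_N),\pi/2\}\le A+\vartheta(\kappa)$.*

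**PROOF.** We may assume that $A+\vartheta(\kappa)<\pi/2$. Given an orbit, let $I=[\phi_0,\min\{\phi_N,\phi_0+\pi/2\}]$. Let $B\subset I$ be the part covered by static steps, so that $|I|\le A+|B|$.

The integral of $2/|\sin2\phi|$ over a nondegenerate static step equals $\log\kappa_i$. This weight has period $\pi/2$, and on $(0,\pi/2)$ it increases with the distance from $\pi/4$. Since $|I|\le\pi/2$, we obtain

$$
\log\kappa\ge\int_B\frac{2\,d\phi}{|\sin2\phi|}
\ge\int_{\pi/4-|B|/2}^{\pi/4+|B|/2}\frac{2\,d\phi}{\sin2\phi}
=2\log\tan\Big(\frac\pi4+\frac{|B|}2\Big).
$$

Thus $|B|\le\vartheta(\kappa)$ and $|I|\le A+\vartheta(\kappa)<\pi/2$. Consequently $I=[\phi_0,\phi_N]$, and $\Theta(\sigma)\le A+\vartheta(\kappa)$. Theorem 1(i) completes the proof. $\square$

The function $t\mapsto\vartheta(e^t)$ vanishes at zero and has derivative $1/(2\cosh(t/2))$, so it is strictly concave on $[0,\infty)$. Therefore

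$$
\gamma(r):=\vartheta(r)+\vartheta(\kappa/r)
$$

increases on $[1,\sqrt\kappa]$ and decreases on $[\sqrt\kappa,\kappa]$.

Put $A_1:=2\arctan\kappa^{-1/2}$ and $A_2:=2\arctan\kappa^{-1/4}$, and define the continuous function

$$
F(A,\kappa):=\begin{cases}
A+\vartheta(\kappa), & 0\le A\le A_1,\\[2pt]
2\arctan\big(\sqrt\kappa\,\tan(A/2)\big), & A_1\le A\le A_2,\\[2pt]
\min\{A+2\vartheta(\sqrt\kappa),\ \pi\}, & A\ge A_2.
\end{cases}
$$

**Theorem 2 (Cascade angle bound).** *Every specification satisfies $\bar\theta(\sigma)\le F(A,\kappa)$. For every $A\in[0,\pi)$ and $\kappa\ge1$, equality is attained by a time-invariant cascade with at most four blocks.*

**PROOF.** Consider a chain, and let $\psi=\theta(x_0,x_N)$. If $\psi\le\pi/2$, Lemma 3 gives $\psi\le\min\{A+\vartheta(\kappa),\pi/2\}\le F(A,\kappa)$.

Suppose that $\psi>\pi/2$, and cut the chain at a signal $z$ orthogonal to $x_0$. Let the two parts have totals $(A',\kappa/r)$ and $(A-A',r)$. Since $\theta(z,x_N)\ge\psi-\pi/2$, Lemma 3 gives

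$$
\frac\pi2\le A'+\vartheta(\kappa/r),\qquad \psi-\frac\pi2\le A-A'+\vartheta(r).
$$

It follows that

$$
\psi\le A+\gamma(r),\qquad A\ge2\arctan\sqrt{r/\kappa}\ge A_1. \tag{7}
$$

As $\gamma(r)\le2\vartheta(\sqrt\kappa)$, this proves the third branch. If $A\le A_2$, then (7) also gives $r\le r_0:=\kappa\tan^2(A/2)\le\sqrt\kappa$. Since $A+\vartheta(\kappa/r_0)=\pi/2$, we obtain the second branch:

$$
\psi\le A+\gamma(r_0)=\frac\pi2+\vartheta(r_0)=2\arctan\big(\sqrt\kappa\tan(A/2)\big).
$$

For equality when $A\le A_1$, take one static step of ratio $\kappa$ followed by the angle $A$. Its planar angle is $A+\vartheta(\kappa)$.

For $A>A_1$, put $\alpha=\min\{A,A_2\}$ and $\omega=\arctan(\sqrt\kappa\tan(\alpha/2))$. The specification $(\sqrt\kappa,\alpha,\sqrt\kappa,A-\alpha)$, whose first and third steps are static, has the orbit

$$
-\omega,\quad-\alpha/2,\quad\alpha/2,\quad\omega,\quad\omega+A-\alpha.
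$$

Its total advance, capped at $\pi$, equals $F(A,\kappa)$. In both cases, Proposition 1 supplies the cascade. $\square$

## 5. A Small Angle Theorem for Loops with Static Nonlinearities

This section presents the main stability result and then two exact tests. Let $\kappa_{\max}$ be the largest ratio in $\sigma$, with $\kappa_{\max}=1$ if $\mathcal S=\emptyset$, and set

$$
\mu:=\max\{\sqrt\kappa,\kappa_{\max}\}.
$$

**Theorem 3 (Small angle theorem with static nonlinearities).** *Let $\Lambda:=A+\vartheta(\mu)+\vartheta(\kappa/\mu)$.*

*(i) If $\Lambda<\pi$, then every well-posed loop with $\boldsymbol G\in\mathcal G(\sigma)$ is stable, with gain at most $1/\sin\max\{\Lambda,\pi/2\}$. In particular, this holds whenever*

$$
\boxed{\ \sum_{i\in\mathcal D}\alpha_i<4\arctan\Big(\prod_{i\in\mathcal S}\kappa_i^{-1/4}\Big).\ } \tag{8}
$$

*(ii) The number $\Lambda$ is at most the right-hand side of (2). It is strictly smaller if at least three ratios exceed one.*

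*(iii) For every $\kappa\ge1$ and $\mu\in[\sqrt\kappa,\kappa]$, some specification with these values and $\Lambda=\pi$ is not robustly stable. In particular, the threshold in (8) is sharp for every $\kappa$.*

**PROOF.** (i) By Lemma 1, it suffices to show that $\psi:=\theta(x_0,x_N)\le\Lambda$ for every chain. We may assume that $\psi>0$ and, by the triangle inequality, that $\mathcal S\ne\emptyset$.

Close the chain by a step of angle $\pi-\psi$. Shift it to a closed chain $y_0,\dots,y_{N+1}=-y_0$ whose first step is static with ratio $\kappa_{\max}$. Since $\langle y_0,y_1\rangle>0$, we can cut after $y_1$ at a signal orthogonal to $y_0$. The first part has total ratio $r\ge\kappa_{\max}$, and both parts have orthogonal endpoints. Adding the two instances of Lemma 3 gives

$$
\pi\le(A+\pi-\psi)+\gamma(r)\le(A+\pi-\psi)+\gamma(\mu).
$$

Thus $\psi\le\Lambda$. Condition (8) is sufficient because $\gamma(\mu)\le2\vartheta(\sqrt\kappa)=\pi-4\arctan\kappa^{-1/4}$.

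(ii) Strict concavity gives $\vartheta(rs)<\vartheta(r)+\vartheta(s)$ for $r,s>1$. If $\mu=\kappa_{\max}$, apply this to the remaining ratios. Otherwise every $\kappa_i<\sqrt\kappa$, and each $\kappa_i>1$ satisfies

$$
\vartheta(\kappa_i)>\frac{\log\kappa_i}{\log\sqrt\kappa}\,\vartheta(\sqrt\kappa).
$$

Summing over $i$ proves the claim.

(iii) Let $A=\pi-\gamma(\mu)$, and take the alternating specification $(\mu,A/2,\kappa/\mu,A/2)$. It has an orbit with total advance $\pi$, in which the static steps are centered at $\pi/4$ and $3\pi/4$. Proposition 1 gives an unstable loop. $\square$

The right-hand side of (8) is always positive. Finitely many static nonlinearities of this type therefore never exhaust the angle budget.

### 5.1 An Application to Input and Output Nonlinearities

Consider a plant and a controller separated by two nonlinearities. Here the angles of the nonlinearities combine by the spherical law of cosines.

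In this subsection and the next, $R_\alpha$ denotes the planar rotation by $\alpha$, and $D_\ell:=\operatorname{diag}(e^{-\ell},e^{\ell})$. We write $\vartheta_i=\vartheta(\kappa_i)$ and $\ell_i=\frac12\log\kappa_i$, so that $\cosh\ell_i=\sec\vartheta_i$ and $\sinh\ell_i=\tan\vartheta_i$.

**Theorem 4.** *The specification $\sigma=(\alpha_1,\kappa_2,\alpha_3,\kappa_4)$ is robustly stable if and only if*

$$
\alpha_1+\alpha_3+\arccos\big(\cos\vartheta_2\cos\vartheta_4-\sin\vartheta_2\sin\vartheta_4\,|\cos(\alpha_1-\alpha_3)|\big)<\pi. \tag{9}
$$

**PROOF.** *Step 1: Condition (9) is equivalent to $\Theta(\sigma)<\pi$.*

Fix $d=\alpha_1-\alpha_3$, and let $A=\alpha_1+\alpha_3$ vary over $[0,\infty)$. For this step only, negative rotations are allowed in the planar model. Consider the four matrices

$$
M=D_{\pm\ell_4}R_{\alpha_3}D_{\pm\ell_2}R_{\alpha_1}.
$$

Lift their actions on directions to $\mathbb R$, factor by factor, with each diagonal factor fixing zero. All these maps are increasing, so $\Phi_\sigma$ is the pointwise maximum of the four lifts. Each lift advances by an amount within $\vartheta_2+\vartheta_4<\pi$ of $A$.

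The planar angle is continuous and nondecreasing in $A$. It is below $\pi$ at $A=0$ and at least $\pi$ at $A=\pi$. Let $A^*$ be the first value at which it equals $\pi$. For $A<A^*$ all advances lie in $(-\pi,\pi)$, whereas at $A^*$ one of them equals $\pi$. Hence $A^*$ is the first value at which some $M$ has a negative eigenvalue. Since $\det M=1$, this means $\operatorname{tr}M\le-2$. Direct multiplication gives

$$
\tfrac12\operatorname{tr}M=\cosh\ell_2\cosh\ell_4\cos A\pm\sinh\ell_2\sinh\ell_4\cos d. \tag{10}
$$

Thus $A<A^*$ is exactly (9).

Necessity now follows from Proposition 1. If one of the angles is at least $\pi/2$, sufficiency follows from Theorem 1(ii) and Lemma 1.

*Step 2: Sufficiency when both angles are less than $\pi/2$.*

Increase both angles by a small $\varepsilon>0$, keeping them below $\pi/2$ and preserving (9). Suppose that an original chain has $\theta(x_0,x_4)>\pi-\varepsilon$. Replacing $x_0$ by $-x_4$ then gives a closed chain for the increased angles. By Lemma 1, it therefore suffices to exclude closed chains under (9) when $\alpha_1,\alpha_3\in(0,\pi/2)$.

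Normalize the signals of such a chain to unit norm. Then $\log k_i=m_i+t_i$ for $i=2,4$, where $m_i$ is a constant and $|t_i|\le\ell_i$. Write $c_i=\cos\alpha_i$ and $s_i=\sin\alpha_i$. Since $x_0=-k_4x_3$ and $x_2=k_2x_1$, inequality (3) gives $\int Q\le0$ for every constant $w>0$, where

$$
Q=w\big[c_1(x_1^2+k_4^2x_3^2)+2k_4x_1x_3\big]+c_3(k_2^2x_1^2+x_3^2)-2k_2x_1x_3.
$$

As a form in $(x_1,x_3)$, it has positive diagonal entries and determinant

$$
2wk_2k_4\,(1+c\cosh X-s\cosh Y),
$$

where

$$
c=c_1c_3,\qquad s=s_1s_3,\qquad X=\log(k_2k_4),\qquad Y=\log\frac{s_3k_2}{ws_1k_4}.
$$

So $Q$ is positive definite when $|Y|<y(X):=\operatorname{arcosh}\big((1+c\cosh X)/s\big)$.

The function $y$ is smooth and even. For $X>0$ it is increasing, with

$$
\frac1{y'(X)^2}=1+\frac{2c\cosh X+1+c^2-s^2}{c^2\sinh^2X}.
$$

The right-hand side exceeds one and decreases with $X$. Hence $y$ is convex and $|y'|<1$.

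Now $X=m+t_2+t_4$ and $Y=v+t_2-t_4$, where $m=m_2+m_4$ and the constant $v$ can be chosen freely through $w$. Put $\delta=\ell_2-\ell_4$. Since $|y'|<1$, we have

$$
y(X)-Y\ge y(m+\delta)-v-\ell_2-\ell_4,\qquad
y(X)+Y\ge y(m-\delta)+v-\ell_2-\ell_4.
$$

Choose $v$ so that the two right-hand sides are equal. By evenness and convexity, both are then at least $y(\delta)-\ell_2-\ell_4$. This number is positive, because Step 1 and the minus sign in (10) give

$$
c\cosh\delta-s\cosh(\ell_2+\ell_4)>-1.
$$

Thus $Q$ is positive definite at every time and channel, which contradicts $\int Q\le0$. $\square$

For $\alpha_1=\alpha_3$, condition (9) is the sum condition of [4], which is therefore exact in that case. If $\alpha_1\ne\alpha_3$ and $\kappa_2,\kappa_4>1$, the arccosine in (9) is strictly smaller than $\vartheta_2+\vartheta_4$.

### 5.2 An Application to Rings of Identical Stages

Let $T_m$ and $U_m$ be the Chebyshev polynomials of the first and second kind.

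**Theorem 5.** *Let $\sigma$ consist of $2m$ repetitions of the stage $(\kappa_0,\alpha)$, and let $c_m$ be the largest real root of $T_m(c)-\tan\vartheta_0\,U_{m-1}(c)$. Then $\sigma$ is robustly stable if and only if*

$$
\alpha<\arccos(c_m\cos\vartheta_0).
$$

**PROOF.** Let $\rho$ consist of $m$ stages, and let $\alpha^*\in(0,\pi/2]$ be the first value of $\alpha$ at which $\Theta(\rho)=\pi/2$. For $\alpha<\alpha^*$, Theorem 1(i) and the triangle inequality give $\bar\theta(\sigma)\le2\Theta(\rho)<\pi$, so Lemma 1 applies.

For $\alpha\ge\alpha^*$, some $\phi$ satisfies $\Phi_\rho(\phi)\ge\phi+\pi/2$. The map $\Phi_\rho$ is increasing and commutes with translation by $\pi/2$, so $\Phi_\rho(\Phi_\rho(\phi))\ge\phi+\pi$. Proposition 1 then gives an unstable loop.

It remains to compute $\alpha^*$. Let $M=R_\alpha D_{\ell_0}$. For $\alpha<\alpha^*$, Theorem 1(i) with $n=2$ shows that the symmetric part of $M^m$ is positive definite.

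At $\alpha=\alpha^*$, the one-stage map has a strictly increasing two-sided orbit that advances by $\pi/2$ every $m$ stages. Hence $m$ consecutive points of this orbit lie in $[0,\pi/2)$, where the one-stage map agrees with the action of $M$. So $M^m$ turns some vector through a right angle, and its symmetric part is not positive definite.

Put $c=\cos\alpha\cosh\ell_0$. The Cayley–Hamilton theorem gives $M^m=T_m(c)I+U_{m-1}(c)(M-cI)$. The symmetric part of $M-cI$ has eigenvalues $\pm\sinh\ell_0$, so that of $M^m$ has eigenvalues

$$
T_m(c)\pm\sinh\ell_0\,U_{m-1}(c).
$$

For $c=\cosh\eta$ with $\eta\ge\ell_0$, both are at least $\cosh m\eta-\sinh m\eta>0$. Moreover, $U_{m-1}$ is positive at and to the right of the largest zero of $T_m$. As $c$ decreases from $\cosh\ell_0$, definiteness is therefore first lost at $c=c_m$. $\square$

## 6. Further Discussions

This section shows that two of our hypotheses cannot simply be removed.

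### 6.1 Nonlinearities That Couple the Channels

Let $n=2$, and allow the static blocks to be positive definite matrices of condition number $\kappa_i$ with arbitrary eigenvectors. The eigenvectors can be chosen successively so that each matrix turns the current vector counterclockwise by $\vartheta(\kappa_i)$. With rotations as the other blocks, the sum (2) is attained whenever it is at most $\pi$. The improvement in this paper thus depends on the static gains being simultaneously diagonal, which is automatic for scalar signals.

### 6.2 The Planar Model Beyond a Right Angle

Let $n=3$, and let $\sigma$ consist of three stages $(64,\alpha)$ with $\cos\alpha=271/273$. Consider

$$
\begin{aligned}
(16,1,4)&\to(1,4,16)\to(-1,4,16)\to(-4,16,1)\\
&\to(-4,16,-1)\to(-16,1,-4)\to(-16,-1,-4).
\end{aligned}
$$

The steps alternate between positive diagonal matrices of condition number $64$ and rotations through $\alpha$. Hence $\bar\theta(\sigma)=\pi$.

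Nevertheless, $\Theta(\sigma)<\pi$. Otherwise, after decreasing $\alpha$ if necessary, some orbit would advance by exactly $\pi$ every three stages. One of two consecutive half-open quadrants would then contain at most one static step. It would be covered by that step and at most two rotations, so $2\alpha+\vartheta(64)\ge\pi/2$. This means $\tan\alpha\ge1/8$, whereas $\sqrt{1088}/271<1/8$.

Theorem 1 therefore fails for some specifications that satisfy neither (i) nor (ii). Theorems 2 and 3 still apply to them.

## 7. Numerical Examples

The loop in [4, Sec. 9] contains an LTI block, a nonlinear block with angle at most $23.58^\circ$, and two quantizers with ratios $3$ and $1.25$. The sum condition allows the LTI block an angle of about $120.0^\circ$. By Theorem 4, the exact robust stability threshold for this specification is about $124.6^\circ$.

Next, consider six quantizers of ratio $3$. Their angle bounds sum to $180^\circ$, so (2) certifies no loop. Condition (8) allows dynamic blocks with a total angle of up to $4\arctan729^{-1/4}\approx43.6^\circ$, in any number and order. For a ring in which each quantizer is followed by one block with a common angle bound, Theorem 5 gives $c_3\approx1.1286$. The exact threshold is then about $12.2^\circ$ per block, or $73^\circ$ in total.

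## 8. Conclusion

In this paper, we have determined the largest singular angle of a cascade of angle-bounded systems and channel-wise positive-sector nonlinearities, given the total angle of the former and the product of the sector ratios of the latter. In a well-posed loop, the nonlinearities cost at most as much as two of them with the same product of ratios, which yields the sharp threshold $4\arctan\kappa^{-1/4}$. Exact tests have also been given for two common loop structures. We have not obtained an exact formula for a general prescribed loop with three or more dynamic blocks whose angle bounds are all acute. Section 6.2 shows that the worst-case angle of such a cascade need not be planar.

## Appendix

**PROOF of Proposition 1.** We treat $n=1$. For larger $n$, the same components are used on every channel.

If $\Theta(\sigma)>\pi$, replace $(\alpha_i,\kappa_i)$ by $(s\alpha_i,\kappa_i^s)$, with $s\in(0,1)$ chosen so that the planar angle equals $\pi$. This only shrinks the class. We may thus fix an orbit with $\phi_N-\phi_0=\Theta(\sigma)\le\pi$.

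Define complex numbers $w_i$ with arguments $\phi_i$ as follows. Let $w_0=e^{j\phi_0}$, and let $w_i=e^{j\alpha_i}w_{i-1}$ for $i\in\mathcal D$. For $i\in\mathcal S$, write $w_{i-1}=\xi_i+j\eta_i$ and set $w_i=k_i'\xi_i+jk_i''\eta_i$. Here $(k_i',k_i'')$ is $(1,\kappa_i)$, $(\kappa_i,1)$ or $(1,1)$ according as $\xi_i\eta_i$ is positive, negative or zero. Choose $\delta>0$ such that

$$
\kappa_i\delta|\eta_i|<|\xi_i|\quad\text{whenever }\xi_i\eta_i\ne0. \tag{11}
$$

*Step 1: A plane of periodic signals.*

Let $L$ be even, and let $\Omega=\{\zeta\in\mathbb C:\zeta^L=-1\}$, which contains no real point. Given signs $\epsilon_\zeta=-\epsilon_{\bar\zeta}\in\{\pm1\}$, define for $t\in\mathbb Z$

$$
f(t)=\frac1L\sum_{\zeta\in\Omega}\zeta^t,\qquad g(t)=\frac1L\sum_{\zeta\in\Omega}j\epsilon_\zeta\zeta^t.
$$

Both sequences are real and change sign under a shift by $L$. On $\{0,\dots,L-1\}$, the sequence $f$ is the unit impulse at zero, $g(0)=0$, and $\sum g(t)^2=1$. They are thus orthonormal there and have disjoint supports.

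We use the standard random-sign argument to make $g$ small. If the signs with $\operatorname{Im}\zeta>0$ are independent and uniform, then $g(t)$ is a sum of $L/2$ random signs with coefficients of size at most $2/L$. Hence $\mathbb E\,g(t)^4\le12/L^2$. Summing over $0\le t<L$ shows that some choice has $\max|g|^4\le12/L$. Fix $L$ and the signs so that $\max|g|\le\delta$.

Extend $f$ and $g$ to be constant on each interval $[t,t+1)$, and put $x_w:=(\operatorname{Re}w)f+(\operatorname{Im}w)g$.

*Step 2: The linear blocks.*

We use Fejér-type interpolation. Let $E_\zeta(z)=L^{-1}\sum_{l=0}^{L-1}(\zeta/z)^l$. This function equals one at $\zeta$ and zero at the other points of $\Omega$, and $\sum_\zeta|E_\zeta(z)|^2=1$ for $|z|=1$. For $\beta\in[0,\pi/2)$, set

$$
H_\beta(z)=\sec\beta+\sum_{\zeta\in\Omega}\big(e^{j\epsilon_\zeta\beta}-\sec\beta\big)E_\zeta(z)^2.
$$

This is a real polynomial in $z^{-1}$. It satisfies $H_\beta(\zeta)=e^{j\epsilon_\zeta\beta}$ on $\Omega$, and $|H_\beta-\sec\beta|\le\tan\beta$ on the unit circle. Its constant coefficient, being its mean over the circle, is therefore positive.

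Interpret $z^{-1}$ as the unit delay. Then $\|\cos\beta\,H_\beta u-u\|\le\sin\beta\,\|u\|$, so the singular angle of $H_\beta$ is at most $\beta$. Moreover, $H_\beta x_w=x_{e^{j\beta}w}$. For $i\in\mathcal D$, take $\boldsymbol P_i=H_{\alpha_i/2}^2$.

*Step 3: The static blocks.*

If $\xi_i\eta_i=0$, take the identity. Otherwise, let $h_i$ be the odd continuous function that equals $k_i''x$ on $[0,\delta|\eta_i|]$, equals $k_i'x$ on $[|\xi_i|,\infty)$, and is affine in between. It lies in the sector $[1,\kappa_i]$, and it is strictly increasing by (11). Since $f$ and $g$ have disjoint supports, $h_i(x_{w_{i-1}})=x_{w_i}$.

Finally, multiply the last block by $1/|w_N|$. The resulting $\boldsymbol G\in\mathcal G(\sigma)$ has finite memory and maps the two-sided periodic signal $x_{e^{j\phi_0}}$ to $x_{e^{j\phi_N}}$. Restricting the input to $[0,T]$ and letting $T\to\infty$ gives $\theta(\boldsymbol G)\ge\phi_N-\phi_0$.

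*Step 4: The loop.*

Let $\tau\ge0$. On each interval $[m,m+1)$ with $m=0,1,\dots$, the equation $u+\tau\boldsymbol Gu=e$ reads

$$
u(t)+\tau\chi_t(u(t))=e(t).
$$

Here $\chi_t$ is continuous and increasing, since all feedthrough coefficients are positive and all $h_i$ are increasing. It depends in a Lipschitz way on finitely many past values $u(t-1),u(t-2),\dots$. There is thus a unique measurable solution, and it obeys $|u(t)|\le|e(t)-\tau\chi_t(0)|$. Induction on $m$ gives a causal inverse on $\mathcal L_{2e}$, so the loop is well-posed.

If $\phi_N-\phi_0=\pi$, then $x_{w_0}$ is a nonzero periodic solution of $u+\boldsymbol Gu=0$. Its restriction $u$ to $[0,\infty)$ is not in $\mathcal L_2$, whereas $e=u+\boldsymbol Gu$ is bounded and has compact support. The loop is therefore unstable. $\square$
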